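# Factoring out the rotation: The exact weak Minty threshold for every linear part

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies inclusions $0\in Az+Fz$ that satisfy the weak Minty variational inequality with parameter $\rho<0$, where $F$ is $L$-Lipschitz. The best known guarantees require $\rho>-1/L$ and a monotone $A$. We ask how the solvable range of $\rho$ depends on $A$, and answer this for every matrix $A$, monotone or not. Let $s$ be the smallest singular value of $I+2|\rho|A$. If $2|\rho|L<1+s$, a semi-implicit extragradient scheme converges at a dimension-free rate. If $2|\rho|L>1+s$, every randomized algorithm needs a number of queries exponential in the multiplicity of $s$. In particular, a bilinear coupling of strength $a<L$ moves the threshold to $-L/(L^2-a^2)$. When $A$ is unknown, a quasi-Newton scheme succeeds for $2|\rho|L<\sqrt{1+s^2}$, while no deterministic method is efficient beyond $\sqrt{7+s^2}$. Knowing the linear part can therefore be worth an exponential factor.

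## 1 Introduction

Nonconvex-nonconcave minimax problems require exponentially many queries in general (Bernasconi et al., 2026; see also Hirsch et al., 1989), and standard methods can be trapped by limit cycles (Hsieh et al., 2021). The weak Minty variational inequality (MVI) of Diakonikolas et al. (2021) singles out a class that allows such cycles and can still be solved. Pethick et al. (2022) proved convergence on this class for $\rho>-1/(2L)$, and later work reached $\rho>-1/L$.

These conditions describe the operator by one Lipschitz constant. Yet every test problem of Pethick et al. (2022) is a rotation plus a perturbation. Their CurvatureEG+ method even queries the Jacobian, but retains only its norm. Linear equations can be solved for any $\rho$, so it is unclear why the linear part should count towards $L$. This leads to our question.

> *Given the linear part of an operator and the Lipschitz constant of the remainder, for exactly which $\rho$ can the problem be solved efficiently? Does it matter whether the linear part is known?*

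**Contributions.** Write $\gamma=2|\rho|$ and $s=\sigma_{\min}(I+\gamma A)$.

1. We give a scheme that converges whenever $\gamma L<1+s$ (Theorem 3.2). It also handles set-valued $A$, and hence constraints. It recovers $\rho>-1/L$ for monotone $A$, and it solves problems arbitrarily far outside that range (Section 5).

2. We prove a matching lower bound for every matrix and all randomized algorithms, including those that use Jacobians (Theorem 3.3). One consequence is that the constant $-1/(2L)$ of Pethick et al. (2022) is optimal once $A$ may be nonmonotone.

3. For unknown $A$, we solve the problem from operator values alone when $\gamma L<\sqrt{1+s^2}$ (Theorem 4.1). For deterministic methods, the $1$ under the root cannot be replaced by $7$ (Theorem 4.2).

**Related work.** Fan et al. (2024) extended the range to about $-0.63/L$ and conjectured that $-1/L$ is the limit. Alacaoglu et al. (2024) attained $\rho>-1/L$ with inexact proximal steps, and Pethick et al. (2025) removed a logarithmic factor from the complexity. The latter is the closest work to Theorem 3.2. Like it, we use the relative error test and halfspace projection that go back to Solodov & Svaiter (1999). The difference is that our inner loop does not approximate the resolvent of $A+F$, and we do not need that resolvent to be single-valued. The tightness results of Pethick et al. (2022; 2025) and Gorbunov et al. (2023) concern particular algorithms.

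Tran-Dinh (2023) observed that forward-backward-forward splitting under the weak MVI does not need a monotone $A$. The case $s=0$ of Theorem 3.2 is thus essentially known. Other nonmonotone splittings are studied by Evens et al. (2023), Pesquet & Roldán (2026) and Le et al. (2026). Schäfer & Anandkumar (2019) treat the bilinear term of a game implicitly, and Vyas & Bullins (2023) use higher derivatives under variants of the weak MVI. The idea of learning a Jacobian model from rejected steps is taken from Jiang & Mokhtari (2024), who use it to obtain faster rates for monotone equations. Hiding a solution in a random direction is classical (Nemirovski & Yudin, 1983). To our knowledge, none of these works determines the threshold as a function of $A$.

## 2 Problem formulation and preliminaries

We seek $z\in\mathbb R^n$ with
$$0\in Tz:=Az+Fz. \tag{1}$$
Throughout, $\rho<0$ and $\gamma:=-2\rho$. This loses no generality, since the weak MVI remains valid when $\rho$ is decreased.

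**Assumption I.**

1. The operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ has a closed graph, $\mathrm{id}+\gamma A$ is onto, and for some $s\ge0$,
$$\|z-z'+\gamma(a-a')\|\ge s\|z-z'\|\quad\text{for all }(z,a),(z',a')\in\operatorname{gph}A.$$
2. The operator $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz.
3. There is a nonempty $\mathcal S^\star\subseteq\operatorname{zer}T$ such that $\langle v,z-z^\star\rangle\ge\rho\|v\|^2$ for all $z^\star\in\mathcal S^\star$ and $(z,v)\in\operatorname{gph}T$.

A maximally monotone $A$ satisfies the first condition with $s=1$. The limiting normal cone of any nonempty closed set satisfies it with $s=0$. For a matrix we take $s=\sigma_{\min}(I+\gamma A)$. If $I+\gamma A$ is singular, moving an arbitrarily small multiple of the identity from $F$ to $A$ restores surjectivity.

Expanding the square shows that the inequality in Assumption I.3 is equivalent to
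$$\|z+\gamma v-z^\star\|\ge\|z-z^\star\|. \tag{2}$$

An *$\varepsilon$-solution* is a point with $\operatorname{dist}(0,Tz)<\varepsilon$. In lower bounds we allow unlimited computation and count the output as one of the queries. A *local query* at $z$ reveals the germ of $F$ at $z$, including all derivatives that exist there.

## 3 A semi-implicit extragradient scheme

For $\kappa\in(0,1)$, call $(\bar z,v)\in\operatorname{gph}T$ *$\kappa$-admissible for $z$* if
$$\|\bar z+\gamma v-z\|\le(1-\kappa)\|\bar z-z\|. \tag{3}$$
Given such a pair $(\bar z^k,v^k)$ for $z^k$, we stop if $v^k=0$. Otherwise we take the adaptive step of Pethick et al. (2022):
$$z^{k+1}=z^k-\alpha_k\gamma v^k,\qquad \alpha_k=\frac{\langle v^k,z^k-\bar z^k\rangle}{\gamma\|v^k\|^2}-\frac12. \tag{4}$$
The next lemma is the usual analysis of this step.

**Lemma 3.1.** *Suppose that $T$ has a closed graph and satisfies Assumption I.3, and that every pair used in (4) is $\kappa$-admissible. Then for all $z^\star\in\mathcal S^\star$,*
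$$\min_{k<K}\|v^k\|^2\le\frac{16\|z^0-z^\star\|^2}{\kappa^2\gamma^2K}.$$
*The sequences $(z^k)$ and $(\bar z^k)$ are bounded and have the same limit points, all in $\operatorname{zer}T$. They converge if $\mathcal S^\star=\operatorname{zer}T$.*

It remains to find admissible pairs. Evaluating $F$ explicitly produces an error, which (3) tolerates when $\gamma L<1$. Evaluating $F$ implicitly requires a fixed point iteration, which contracts when $\gamma L<s$. These two allowances can be added by treating a fraction $s/(1+s)$ of $F$ implicitly and the rest explicitly.

> **Algorithm 1.** Set $\theta=s/(1+s)$, $q=\gamma L/(1+s)$ and $\kappa=(1-q)/2$. For $k=0,1,\dots$:
>
> 1. Set $y^0=z^k$. For $j=1,2,\dots$ compute
> $$w^j=(1-\theta)Fz^k+\theta Fy^{j-1},\qquad y^j\in(\mathrm{id}+\gamma A)^{-1}(z^k-\gamma w^j),$$
> $$u^j=\tfrac1\gamma(z^k-y^j)-w^j+Fy^j,$$
> until $(y^j,u^j)$ is $\kappa$-admissible for $z^k$.
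> 2. Apply (4) with $(\bar z^k,v^k)=(y^j,u^j)$.

**Theorem 3.2.** *Suppose that Assumption I holds and*
$$2|\rho|L<1+s. \tag{5}$$
*Then each inner loop of Algorithm 1 ends within $\big\lceil\frac1{1-q}\log\frac{2+4s}{1-q}\big\rceil$ steps, and the conclusions of Lemma 3.1 hold. In particular,*
$$\min_{k<K}\operatorname{dist}(0,T\bar z^k)^2\le\frac{64\|z^0-z^\star\|^2}{(1-q)^2\gamma^2K}.$$

For $s=0$ the updates are those of AdaptiveEG+ (Pethick et al., 2022), and (5) reads $\rho>-1/(2L)$. For $s=1$ the inner loop applies the trapezoidal rule to $F$, and (5) reads $\rho>-1/L$.

For a matrix $A$, condition (5) becomes $L<c+\sigma_{\min}(A+cI)$ with $c=1/(2|\rho|)$. The right side is nondecreasing in $c$, so (5) does define a threshold for $\rho$.

### 3.1 Lower bounds

Although (5) comes from adding two crude estimates, it cannot be improved. No normality or monotonicity of $A$ is assumed below, and the algorithm knows $A$.

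**Theorem 3.3.** *Let $A\in\mathbb R^{n\times n}$, and let $s_1\le\dots\le s_n$ be the singular values of $I+\gamma A$. Let $2\le m\le n$, $\eta\in(0,1]$ and $R>0$, and suppose that*
$$2|\rho|L\ge1+s_m+\eta.$$
*There is a distribution over operators $F$, each satisfying Assumptions I.2 and I.3 with some $\|z^\star\|=R$, on which any randomized algorithm making $N$ local queries finds an $\frac{\eta R}{2\gamma}$-solution with probability at most*
$$2N\exp\big(-\lfloor m/2\rfloor\,\eta^2/18\big).$$

In a fixed dimension, grid search is polynomial in $R/\varepsilon$. To attach a threshold to a given matrix we therefore let the dimension grow by repeating it.

**Corollary 3.4 (exact threshold).** *Fix any square matrix $B$ and let $s=\sigma_{\min}(I+2|\rho|B)$. Consider the problems (1) with $A=\operatorname{diag}(B,\dots,B)$ ($m$ copies) that satisfy Assumptions I.2 and I.3 with some $\|z^\star\|\le R$.*

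1. *If $2|\rho|L<1+s$, then $O(1+R^2/\varepsilon^2)$ evaluations of $F$ give an $\varepsilon$-solution, uniformly in $m$.*
2. *If $2|\rho|L>1+s$, then for some fixed ratio $\varepsilon/R>0$, success with probability $1/2$ requires $e^{\Omega(m)}$ local queries.*

This follows from the two theorems because $s_m=s$. Taking $B=-I/\gamma$ gives $s=0$, so no method improves on $-1/(2L)$ for all $A$.

## 4 Learning the linear part

Suppose now that $T$ is single-valued and only its values are available. A good splitting $T=A+F$ exists, but the algorithm is not told $A$.

Let $\Phi=\mathrm{id}+\gamma T$. The set of matrices satisfying (5) need not be convex, which obstructs learning one of them. Suppose instead that $\gamma L\le q\sqrt{1+s^2}$ for some $q\in(0,1)$. For any increment $\Delta=\Phi(y+u)-\Phi y$, the matrix $X=I+\gamma A$ then satisfies
$$\ell(X):=\|\Delta-Xu\|^2-q^2\big(\|u\|^2+\|Xu\|^2\big)\le0. \tag{6}$$
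This constraint is convex in $X$. It also admits singular matrices, which we regularize by adding a multiple of their orthogonal polar factor.

> **Algorithm 2.** Set $\kappa=(1-q)/4$, $\nu=q+\kappa$, $\lambda=q+2\kappa$ and $C=I$. The matrix $C$ is kept between iterations. For $k=0,1,\dots$:
>
> 1. Set $y=z^k$. Write $C=OS$ with $O$ orthogonal and $S$ symmetric positive semidefinite. Define $r(x)=\Phi x-z^k+\lambda O(x-z^k)$.
> 2. If $(y,Ty)$ is $\kappa$-admissible for $z^k$, apply (4) with this pair and move to the next $k$.
> 3. Compute $u=-(C+\lambda O)^{-1}r(y)$ and $\Delta=\Phi(y+u)-\Phi y$.
> 4. If $\|\Delta-Cu\|^2\le\nu^2(\|u\|^2+\|Cu\|^2)$, set $y\leftarrow y+u$ and go to step 2.
> 5. Otherwise set $C\leftarrow C-\ell(C)\nabla\ell(C)/\|\nabla\ell(C)\|_{\mathrm F}^2$ and go to step 1.

Step 5 is a rank-one update with the stepsize of Polyak (1969). The algorithm needs only $\rho$ and $q$.

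**Theorem 4.1.** *Let $T$ be $L_T$-Lipschitz and satisfy Assumption I.3, and let $R=\|z^0-z^\star\|$. Suppose that $T-A$ is $L$-Lipschitz for some matrix $A$ with*
$$2|\rho|L\le q\sqrt{1+s^2},\qquad s=\sigma_{\min}(I+\gamma A),\quad q\in(0,1).$$
*Then Algorithm 2 updates $C$ at most $16\gamma^2\|A\|_{\mathrm F}^2/\kappa^2$ times, and the conclusions of Lemma 3.1 hold. The number of evaluations of $T$ needed for an $\varepsilon$-solution is*
$$O\left(\frac1{(1-q)^3}\Big(1+\frac{R^2}{\gamma^2\varepsilon^2}+\gamma^2\|A\|_{\mathrm F}^2\Big)\log\frac{3+\gamma L_T}{1-q}\right).$$

In particular, the condition $\rho>-1/(2L)$ remains sufficient when $L$ is only the Lipschitz distance from $T$ to the nearest linear map. By Corollary 3.4, the constant $1/2$ in this statement is optimal.

For large $s$, a known linear part allows $\gamma L$ to exceed $s$ by $1$, whereas Theorem 4.1 allows about $1/(2s)$. For deterministic methods the order $1/s$ is correct.

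**Theorem 4.2.** *Let $s\ge3$, $2|\rho|L=\sqrt{7+s^2}$ and $R>0$, and let $n$ be even. Consider a deterministic algorithm that knows these parameters and makes $N$ evaluations of $T$, where*
$$N+1\le\exp\Big(\frac{n-1}{256(7+s^2)^2}\Big).$$
*There is a problem $T=A+F$ on which it finds no $\frac{sR}{\gamma}$-solution, although Assumption I holds with $\|z^\star\|=R$ and with a matrix $A$ such that all singular values of $I+\gamma A$ equal $s$.*

For $s>3$ we have $\sqrt{7+s^2}<1+s$. Once $A$ is revealed, Algorithm 1 therefore solves these same instances at a cost independent of $n$. For $s<3$ we have $\sqrt{7+s^2}>1+s$, so Theorem 3.3 already gives hardness.

## 5 Toy examples

**Example 1 (bilinear coupling).** Consider $\min_x\max_y\ \langle x,Wy\rangle+\varphi(x,y)$, where $W$ is square, $\sigma_{\min}(W)=a$, and $\nabla\varphi$ is $L$-Lipschitz with $L>0$. Let $A$ be the operator of the bilinear term. Then $s=\sqrt{1+\gamma^2a^2}$, and (5) becomes
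$$|\rho|\,(L^2-a^2)<L.$$
For $L>a$ this reads $\rho>-L/(L^2-a^2)$. Using only the monotonicity of $A$ gives $\rho>-1/L$. Computing the full resolvent by a contraction, with $A$ treated implicitly, gives $\rho>-1/\sqrt{L^2-a^2}$. Our range exceeds both by a factor that is unbounded as $a\to L$.

For $W=aI$ the threshold is exact even among minimax problems. The same holds for all quadratic games in Example 5 of Pethick et al. (2022).

**Proposition 5.1.** *Let $A$ be the operator of $a\langle x,y\rangle+\frac b2(\|x\|^2-\|y\|^2)$ on $\mathbb R^m\times\mathbb R^m$, $m\ge2$, so that $s=\sqrt{(1+\gamma b)^2+\gamma^2a^2}$. Let $\eta,R>0$ and $\gamma L\ge1+s+3\eta$. There is a distribution over operators $F=(\nabla_x\varphi,-\nabla_y\varphi)$, each satisfying Assumptions I.2 and I.3 with $\|z^\star\|=R$, on which $N$ local queries find an $\frac{\eta R}{4\gamma}$-solution with probability at most $Ne^{-3(m-1)/8}$.*

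**Example 2 (PolarGame).** Let $J$ be the planar rotation by $\pi/2$. Following the PolarGame construction of Pethick et al. (2022), put $Tz=Jz+g(\|z\|)z/\|z\|$ and $T0=0$. Here $g$ is continuous with $g(0)=0$. It has slope $\mu_+>0$ on $[0,1]$, then slope $-\mu_-<-2$ until $g(r)=-r$, and slope $\mu_+$ afterwards. The following hold.

1. The flow $\dot z=-Tz$ has a repelling and an attracting limit cycle, and the largest valid weak MVI parameter is $\rho=-1/2$.
2. Every splitting with a monotone $A$ has $|\rho|L\ge\mu_-/2>1$.
3. Theorem 3.2 applies if $\mu_+(\mu_--2)<1$, and Theorem 4.1 applies if $(1+\mu_+)(\mu_--1)<2$.

Thus Algorithm 1 handles arbitrarily large $\mu_-$ when $\mu_+=1/(\mu_--1)$. Algorithm 2 handles, for instance, $(\mu_+,\mu_-)=(1/4,5/2)$.

## 6 Conclusion

For a known linear part, the weak Minty threshold is $2|\rho|L=1+s$. For an unknown one, the deterministic threshold lies between $\sqrt{1+s^2}$ and $\sqrt{7+s^2}$. We have not decided the case of equality in (5), the exact constant under the root, or whether randomization helps when $A$ is unknown. Our lower bounds concern linear $A$, and the threshold for a specific constraint set may be different.

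## A Preliminary results

We use three standard facts. The first is the bound on spherical caps (Ball, 1997, Lemma 2.2). If $e$ is uniform on the unit sphere of a $k$-dimensional subspace, $a\ne0$ and $\tau>0$, then
$$\Pr\big[\langle a,e\rangle\ge\tau\|a\|\big]\le \exp(-k\tau^2/2). \tag{7}$$

**Lemma A.1.** *A quadratic form on an $N$-dimensional Euclidean space is a multiple of $\|\cdot\|^2$ on some subspace of dimension $k=\lceil N/2\rceil$.*

*Proof.* Take an orthonormal eigenbasis with eigenvalues $\lambda_1\le\dots\le\lambda_N$. For $i\le k$ we have $\lambda_i\le\lambda_k\le\lambda_{N+1-i}$. Hence the span of eigenvectors $i$ and $N+1-i$ contains a unit vector on which the form equals $\lambda_k$. These $k$ vectors are orthogonal for both the inner product and the form, so their span has the required property. ∎

**Lemma A.2.** *Let $T_0$ be a fixed operator with $\|T_0z\|\ge\varepsilon$ for all $z$. Let $T$ be random, and suppose that for each fixed $z$, with probability at least $1-\pi$, $T=T_0$ on a neighborhood of $z$. Then $N$ local queries find an $\varepsilon$-solution of $T$ with probability at most $N\pi$.*

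*Proof.* Fix the internal randomness of the algorithm and run it on $T_0$. This determines at most $N$ query points, independent of $T$. With probability at least $1-N\pi$, the operators agree near all of them. In that event the run on $T$ is identical, and no queried point is an $\varepsilon$-solution. ∎

## B Proofs

### B.1 Proofs of Section 3

**Proof of Lemma 3.1.** Put $u=\bar z^k-z^k$ and $e=u+\gamma v^k$, so that $\|e\|\le(1-\kappa)\|u\|$. Since $\|\gamma v^k\|\le\|u\|+\|e\|$,
$$\alpha_k=\frac{\|u\|^2-\|e\|^2}{2\|\gamma v^k\|^2}\ge\frac{\|u\|-\|e\|}{2(\|u\|+\|e\|)}\ge\frac\kappa4.$$
The weak MVI at $(\bar z^k,v^k)$ gives
$$\langle\gamma v^k,z^k-z^\star\rangle\ge-\langle\gamma v^k,u\rangle-\tfrac12\|\gamma v^k\|^2=\alpha_k\|\gamma v^k\|^2.$$
Therefore
$$\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-\alpha_k^2\|\gamma v^k\|^2.$$
Summing yields the rate, the boundedness of $(z^k)$, and $v^k\to0$. Moreover, $\kappa\|u\|\le\|\gamma v^k\|$, so $\bar z^k-z^k\to0$. As the graph of $T$ is closed, all limit points are zeros. If a limit point belongs to $\mathcal S^\star$, the distance to it is nonincreasing and hence tends to zero. ∎

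**Proof of Theorem 3.2.** Write $z=z^k$. The definition of $y^j$ gives $(z-y^j)/\gamma-w^j\in Ay^j$, so $u^j\in Ty^j$. Also,
$$y^j+\gamma u^j-z=\gamma(1-\theta)(Fy^j-Fz)+\gamma\theta(Fy^j-Fy^{j-1}).$$
Since $\gamma(1-\theta)L=q$ and $\gamma\theta L=qs$,
$$\|y^j+\gamma u^j-z\|\le q\|y^j-z\|+qs\|y^j-y^{j-1}\|.$$
As $q+\kappa=1-\kappa$, the pair is admissible once
$$qs\|y^j-y^{j-1}\|\le\kappa\|y^j-z\|. \tag{8}$$
If $s=0$, this holds at $j=1$.

If $s>0$, the resolvent of $\gamma A$ is single-valued and $1/s$-Lipschitz. The map $y^{j-1}\mapsto y^j$ is then a contraction with factor $\gamma\theta L/s=q$. Let $\hat y$ be its fixed point and $\delta=\|\hat y-z\|$. From $\|y^j-\hat y\|\le q^j\delta$ we obtain
$$qs\|y^j-y^{j-1}\|\le2sq^j\delta,\qquad\|y^j-z\|\ge(1-q^j)\delta.$$
Thus (8) holds when $q^j\le\kappa/(1+2s)$. The bound on the number of steps follows from $q^j\le e^{-(1-q)j}$, and Lemma 3.1 gives the rest. ∎

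### B.2 Proofs of Section 3.1

**Proof of Theorem 3.3.** We spend $s_m$ of the Lipschitz budget to cancel $I+\gamma A$ along $m$ output directions. The remaining $1+\eta$ is used to enforce (2) through those directions, in such a way that only one scalar depends on the solution.

*Step 1: the linear part.* Take a singular value decomposition $C:=I+\gamma A=\sum_is_ip_iu_i^\top$, and set
$$C_0=\sum_{i>m}s_ip_iu_i^\top,\quad P=\sum_{i=2}^mp_ip_i^\top,\quad Q=I-P,\quad M=C_0-Q.$$
Then $\|C-C_0\|=s_m$. The vector $p_1$, the range of $P$ and the range of $C_0$ are mutually orthogonal.

Since $PM=0$, we have $\dim\ker M\ge m-1$. By Lemma A.1 there are a subspace $V\subseteq\ker M$ of dimension $\lfloor m/2\rfloor$ and a number $\beta\ge0$ with $\|Qz\|=\beta\|z\|$ on $V$. Draw $z^\star$ uniformly from the sphere of radius $R$ in $V$.

*Step 2: the instance.* With $d=z-z^\star$, define
$$h_-(z)=\|Qd\|,\qquad h_+(z)=\sqrt{\|Qd\|^2+2\eta\|d\|^2},$$
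$$h_0(z)=\sqrt{\|Qz\|^2+\beta^2R^2+\eta(\|z\|^2+R^2)},\qquad h=\min\{\max\{h_0,h_-\},h_+\}.$$
Then $h_-\le h\le h_+$. Put
$$\gamma Tz=Mz+h(z)p_1,\qquad\gamma T_0z=Mz+h_0(z)p_1,\qquad F=T-A.$$
The operator $T_0$ does not depend on $z^\star$.

*Step 3: Lipschitz continuity.* Each of $h_-,h_0,h_+$ is $1$-Lipschitz for the norm $(\|Q\cdot\|^2+2\eta\|\cdot\|^2)^{1/2}$, and hence so is $h$. As $p_1$ is orthogonal to the range of $P$, the map $z\mapsto Pz+h(z)p_1$ is $\sqrt{1+2\eta}$-Lipschitz. Since
$$\gamma Fz=(C_0-C)z+Pz+h(z)p_1,$$
the Lipschitz constant of $\gamma F$ is at most $s_m+1+\eta\le\gamma L$.

*Step 4: the weak MVI.* We have $Mz^\star=0$ and $h(z^\star)=0$, so $Tz^\star=0$. Moreover,
$$z+\gamma Tz-z^\star=d+Md+h(z)p_1=C_0d+Pd+h(z)p_1.$$
The three terms are orthogonal. The squared norm is therefore at least $\|Pd\|^2+h_-(z)^2=\|d\|^2$, which is (2).

*Step 5: $T_0$ has no approximate zero.* Let $t=\langle p_1,z\rangle$. Since $Qp_1=p_1$, we have $\langle p_1,Mz\rangle=-t$ and $\|Qz\|\ge|t|$. Using $R|t|\le t^2+R^2/4$ and $\eta\le1$,
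$$h_0(z)^2\ge(1+\eta)t^2+\eta R^2\ge(|t|+\eta R/2)^2.$$
Hence $\gamma\|T_0z\|\ge h_0(z)-t\ge\eta R/2$.

*Step 6: a query rarely distinguishes $T$ from $T_0$.* Using $\|Qz^\star\|=\beta R$,
$$h_0^2-h_-^2=\eta(\|z\|^2+R^2)+2\langle Qz,z^\star\rangle,$$
$$h_+^2-h_0^2=\eta(\|z\|^2+R^2)-2\langle Qz+2\eta z,z^\star\rangle.$$
Both are positive at $z=0$. For $z\ne0$, the inequality $\|z\|^2+R^2\ge2R\|z\|$ shows that both are positive unless $\langle a,z^\star/R\rangle\ge\eta\|z\|$ for $a=-Qz$ or $a=Qz+2\eta z$.

In either case $\|a\|\le3\|z\|$. By (7), the exceptional event has probability at most $2\exp(-\lfloor m/2\rfloor\eta^2/18)$. Outside it, $h=h_0$ near $z$ by continuity. Lemma A.2 completes the proof. ∎

### B.3 Proofs of Section 4

**Proof of Theorem 4.1.** The matrix $C+\lambda O=O(S+\lambda I)$ is invertible. Since $\lambda+\kappa=1-\kappa$, the test in step 2 succeeds whenever
$$\|r(y)\|\le\kappa\|y-z^k\|. \tag{9}$$
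In particular, $u\ne0$ in step 3.

*Number of updates.* Let $C_\star=I+\gamma A$. Then
$$\|\Delta-C_\star u\|^2\le\gamma^2L^2\|u\|^2\le q^2(\|u\|^2+\|C_\star u\|^2),$$
so $\ell(C_\star)\le0$. The function $\ell$ is convex, as its quadratic part is $(1-q^2)\|Xu\|^2$.

Suppose that step 5 is reached, and let $E=\|\Delta-Cu\|$. Then $E>\nu\|u\|$ and $E>\nu\|Cu\|$, and
$$\ell(C)\ge(1-q^2/\nu^2)E^2\ge(\kappa/\nu)E^2\ge\kappa E\|u\|,$$
$$\|\nabla\ell(C)\|_{\mathrm F}=2\|Cu-\Delta-q^2Cu\|\,\|u\|\le4E\|u\|.$$
Convexity gives $\langle\nabla\ell(C),C-C_\star\rangle\ge\ell(C)>0$. The update is thus well defined, and it decreases $\|C-C_\star\|_{\mathrm F}^2$ by at least
$$\ell(C)^2/\|\nabla\ell(C)\|_{\mathrm F}^2\ge\kappa^2/16.$$
The initial value is $\gamma^2\|A\|_{\mathrm F}^2$, which gives the stated bound.

*Length of a pass.* A pass starts at step 1 and ends with an update of either $C$ or $z^k$. By the definition of $u$,
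$$r(y+u)=r(y)+\Delta+\lambda Ou=\Delta-Cu.$$
Since $S$ is positive semidefinite and $\lambda\le1$,
$$\|r(y)\|^2=\|(S+\lambda I)u\|^2\ge\lambda^2(\|u\|^2+\|Cu\|^2).$$
Each success in step 4 therefore multiplies $\|r(y)\|$ by at most $\nu/\lambda\le1-\kappa$.

The map $r$ is $(2+\gamma L_T)$-Lipschitz, so after $j$ successes
$$\|r(y)\|\le e^{-\kappa j}\|r(z^k)\|\le e^{-\kappa j}\big(\|r(y)\|+(2+\gamma L_T)\|y-z^k\|\big).$$
This implies (9) once $e^{-\kappa j}\le\kappa/(3+\gamma L_T)$. A pass thus costs $O(\kappa^{-1}\log((3+\gamma L_T)/\kappa))$ evaluations.

By Lemma 3.1, at most $1+16R^2/(\kappa\gamma\varepsilon)^2$ outer iterations are needed. Adding the number of updates of $C$ bounds the number of passes and proves the theorem. ∎

The proof of Theorem 4.2 uses a planar map that folds a line onto itself while staying close to a scaled rotation. Recall that $J(t,u)=(-u,t)$.

**Lemma B.1.** *For $s\ge3$ define*
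$$\Psi(t,u)=\begin{cases}(2|t|-su,\ u),&u\le0,\\ (2|t|-2u,\ \operatorname{median}\{-2u,st,2u\}),&u\ge0.\end{cases}$$
*Then $\Psi-sJ$ is $\sqrt{6+s^2}$-Lipschitz, and $\|\Psi(d)\|\ge1.1\|d\|$ for all $d\in\mathbb R^2$.*

*Proof.* The map is continuous, and linear on each of finitely many cones. Let $\sigma=\operatorname{sign}t$. On the regions $u<0$, $\ 0<2u<s|t|$ and $s|t|<2u$, the matrices of $\Psi$ are respectively
$$\begin{pmatrix}2\sigma&-s\\0&1\end{pmatrix},\quad\begin{pmatrix}2\sigma&-2\\0&2\sigma\end{pmatrix},\quad\begin{pmatrix}2\sigma&-2\\s&0\end{pmatrix}.$$
Those of $\Psi-sJ$ are
$$\begin{pmatrix}2\sigma&0\\-s&1\end{pmatrix},\quad\begin{pmatrix}2\sigma&s-2\\-s&2\sigma\end{pmatrix},\quad\begin{pmatrix}2\sigma&s-2\\0&0\end{pmatrix}.$$
In the second list, the first and third matrices have squared Frobenius norm at most $5+s^2$. The middle one differs from $2\sigma I-(s-1)J$ by an orthogonal matrix. Its norm is thus at most $1+c$, where $c=\sqrt{4+(s-1)^2}\le s$, and $(1+c)^2\le1+2s+c^2=6+s^2$. This proves the Lipschitz bound.

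For $u\le0$ we have $\|\Psi(t,u)\|\ge2|t|+s|u|\ge2\|(t,u)\|$. On the other two regions, use $\sigma_{\min}(X)\ge|\det X|/\|X\|_{\mathrm F}$ for $2\times2$ matrices. It gives $4/\sqrt{12}$ and $2s/\sqrt{8+s^2}$, both larger than $1.1$. ∎

**Proof of Theorem 4.2.** Let $D=\sqrt{7+s^2}$, $D_0=\sqrt{6+s^2}$ and $\eta=1/(4D^2)\le1/64$.

*Step 1: the answers.* With $t=\langle e_1,z\rangle$, define $T_0$ by
$$z+\gamma T_0z=(2|t|+sR)e_1+2(z-te_1).$$
Then $\gamma\|T_0z\|\ge2|t|-t+sR\ge sR$ everywhere. Let $z_1,\dots,z_N$ be the queries of the algorithm on $T_0$, and put $z_0=0$. It suffices to construct a valid problem $T$ that agrees with $T_0$ at these points.

*Step 2: an unexplored direction.* Draw $f$ uniformly from the unit sphere of $e_1^\perp$. By (7), the probability that $|\langle f,z_i-z_j\rangle|>\frac\eta2\|z_i-z_j\|$ for some pair is at most
$$N(N+1)\exp\big(-(n-1)\eta^2/8\big)<1.$$
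Fix an $f$ for which no such pair exists, and let $\Pi$ be the projector onto $f^\perp$. Then $|\langle f,z_i-z_j\rangle|\le\eta\|\Pi(z_i-z_j)\|$ for all $i,j$. Consequently the function
$$\phi(z)=\min_{0\le i\le N}\big\{\langle f,z_i\rangle+\eta\|\Pi(z-z_i)\|\big\}$$
is $\eta$-Lipschitz and satisfies $\phi(z_i)=\langle f,z_i\rangle$. With $z^\star=Rf$, we also have $\phi(z^\star)=\phi(0)=0$.

*Step 3: the instance.* As $n$ is even, there is a skew-symmetric orthogonal matrix $O$ with $Oe_1=f$ and $Of=-e_1$. Extend $\Psi$ to $\mathbb R^n$ by
$$\Psi(te_1+uf+w)=\Psi_1(t,u)e_1+\Psi_2(t,u)f+2w,\qquad w\perp e_1,f.$$
Since $\|2I-sO\|=\sqrt{4+s^2}$, Lemma B.1 remains valid with $O$ in place of $J$. Define $A=(sO-I)/\gamma$, $F=T-A$, and
$$z+\gamma Tz=z^\star+\Psi\big(z-z^\star-\phi(z)f\big)+2\phi(z)f.$$
At a query $z_i=te_1+uf+w$ we have $\phi(z_i)=u$, so the argument of $\Psi$ is $te_1-Rf+w$. The right side then equals $(2|t|+sR)e_1+2uf+2w$. Hence $Tz_i=T_0z_i$.

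*Step 4: the assumptions.* Clearly $Tz^\star=0$. For $d=z-z^\star$ we have $|\phi(z)|\le\eta\|d\|$, so
$$\|z+\gamma Tz-z^\star\|\ge\big(1.1(1-\eta)-2\eta\big)\|d\|\ge\|d\|,$$
which is (2). Up to an additive constant,
$$\gamma Fz=(\Psi-sO)\big(d-\phi(z)f\big)+\phi(z)(2I-sO)f.$$
Its Lipschitz constant is at most
$$D_0(1+\eta)+\eta D\le D_0+\frac1{2D}\le D=\gamma L,$$
where the last inequality uses $D-D_0=1/(D+D_0)$. ∎

## C Toy examples

### C.1 Proof of Proposition 5.1

Draw $x^\star$ uniformly from the sphere of radius $R$ in $e_1^\perp\subset\mathbb R^m$. Write $d=x-x^\star$, $r=\|d\|$, $t=x_1=d_1$ and $t_-=\max\{-t,0\}$. Let $g(r)=\eta(r-r^2/R)$ for $r\le R/2$, and $g(r)=\eta R/4$ otherwise. Then $0\le g'\le\eta$ and $rg'\le g$, and $|rg''|\le\eta$ for $r\ne R/2$. Define
$$\psi(x)=-t_-^2+t\,g(r),\qquad G:=\nabla\psi=(2t_-+g)e_1+tg'\hat d,\quad\hat d=d/r.$$
Put $\gamma T(x,y)=(G(x),0)$ and $z^\star=(x^\star,0)$. Then $Tz^\star=0$, and $F=T-A$ is the operator of the game $\psi/\gamma$ minus the given quadratic.

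The function $t\,g(r)$ is continuously differentiable. For $r\notin\{0,R/2\}$ its Hessian is
$$g'(e_1\hat d^\top+\hat de_1^\top)+t\big(g''\hat d\hat d^\top+(g'/r)(I-\hat d\hat d^\top)\big),$$
which has norm at most $3\eta$ because $|t|\le r$. The map $x\mapsto x+2t_-e_1$ replaces $x_1$ by $|x_1|$ and is $1$-Lipschitz. Thus $\mathrm{id}+\gamma T$ is $(1+3\eta)$-Lipschitz. Since $I+\gamma A$ is $s$ times an orthogonal matrix, $\gamma F$ is $(1+3\eta+s)$-Lipschitz.

The weak MVI reads $2\langle G,d\rangle+\|G\|^2\ge0$, where $\langle G,d\rangle=t(2t_-+g+rg')$. It is immediate for $t\ge0$. For $t=-\tau<0$, the first coordinate of $G$ is at least $2\tau+g$, so
$$\|G\|^2\ge4\tau^2+4\tau g\ge2\tau(2\tau+g+rg')=-2\langle G,d\rangle.$$

For $r>R/2$, the field $G$ equals $(2t_-+\eta R/4)e_1$. This field is independent of $x^\star$ and has norm at least $\eta R/4$ everywhere. On the other hand, $r\le R/2$ forces $x\ne0$ and $\langle x,x^\star\rangle\ge\frac{\sqrt3}2R\|x\|$. By (7), this has probability at most $e^{-3(m-1)/8}$. Lemma A.2 completes the proof. ∎

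### C.2 Proof of the properties in Example 2

In polar coordinates the flow is $\dot r=-g(r)$, $\dot\vartheta=-1$. The two positive zeros of $g$ give a repelling and an attracting cycle, and the origin is the only zero of $T$. With $c=g(r)/r$,
$$\frac{\langle Tz,z\rangle}{\|Tz\|^2}=\frac c{1+c^2}\ge-\frac12,$$
with equality where $g(r)=-r$. This proves the first claim, and $\gamma=1$.

On a radial segment where $g'=-\mu_-$, we have $\langle Tz-Tz',z-z'\rangle=-\mu_-\|z-z'\|^2$. If $A$ is monotone, this forces $L\ge\mu_-$, which is the second claim.

For the third, take $A=J+bI$ with $b=(\mu_+-\mu_-)/2$. The Jacobian of $F=T-A$ is symmetric with eigenvalues $g'(r)-b$ and $g(r)/r-b$. We may therefore take $L=(\mu_++\mu_-)/2$, and $s^2=1+(1+b)^2$. Since
$$L^2-(1+b)^2=(1+\mu_+)(\mu_--1),$$
the inequality $(L-1)^2<s^2$ is equivalent to $\mu_+(\mu_--2)<1$, and $L^2<1+s^2$ is equivalent to $(1+\mu_+)(\mu_--1)<2$. ∎
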